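\documentclass[12pt,fleqn]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,comma]{natbib}

\newcommand{\BF}{{\rm BF}}
\newcommand{\BFDR}{{\rm BFDR}}
\newcommand{\FDR}{{\rm FDR}}
\newcommand{\E}{{\rm E}}
\newcommand{\lv}{{\bf 1}}
\newtheorem{theorem}{THEOREM}
\newtheorem{definition}{DEFINITION}

\begin{document}
\title{\large \bf Equivalence of Bayesian and Frequentist False Discovery Rate
Control: A Leave-One-Out Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Wen's theorem that the oracle Bayesian and
frequentist false discovery rate (FDR) procedures have asymptotically equal
rejection paths. Every threshold on a path is the $p$-value of some test, and
conditioning on that test leaves the others independent. Markov's inequality
then shows that, among $m$ tests, the paths differ by $\varepsilon$ or more at
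some rank $i\ge r$ with probability at most $4m\,e^{-r\varepsilon^2/4}$. No law
of large numbers or empirical process theory is used. We also settle the leading
ranks, where the theorem as originally worded can fail. The assertion ``for all
$i$'' holds if and only if the power of a single test at level $t$, divided by
$t\log\log(1/t)$, tends to infinity as $t\to0$, and it then holds uniformly over
the whole path.
\end{abstract}

\section{Introduction}

The false discovery rate (FDR) of \citet{BH1995} is now a standard error
criterion for studies that test many hypotheses at once. There are two common
ways to control it. Frequentist procedures sort the $p$-values and estimate the
number of false discoveries from the null distribution
\citep{BH1995,Storey2002}. Bayesian procedures sort the posterior null
probabilities, or local fdr's, and average them over the rejected tests
\citep{Efron2001,Newton2004,SunCai2007}.

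At the population level, the link between the two has long been understood
\citep{EfronTib2002,Storey2003}. \citet{Wen2018} asked whether they also agree
on a given data set. The main theorem of that paper (its Theorem 1) states that,
if the model is known and the $p$-value is monotone in the Bayes factor, then
the two FDR estimates for the $i$ top-ranked tests merge almost surely, for all
$i$, as the number of tests grows.

The difficulty in proving this is that the $i$-th threshold is an order
statistic and so depends on all the data. Our proof labels each threshold by the
test that produced it, instead of by its rank. The collection of thresholds is
unchanged, but each is now independent of all the other tests, and a single
expectation bound finishes the argument. This gives the convergence in every
model outside a very short initial segment of ranks. Some exclusion is
unavoidable, because the original statement can be false at $i=1$. We identify
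the models in which it is true as worded, and prove it for all of them.

Section 2 sets up the problem and reviews the existing argument. Section 3
states the results, Section 4 works through two examples, and Section 5
concludes. The proofs are in the appendices.

\section{Background}

\subsection{Model and notation}

We work in the two-groups model \citep{Efron2008}. The pairs $(\gamma_j,z_j)$,
$j=1,2,\dots$, are independent, with
\begin{equation}\label{model}
 \Pr(\gamma_j=0)=\pi_0\in(0,1),\qquad z_j\mid\gamma_j=0\sim f_0,\qquad
 z_j\mid\gamma_j=1\sim f_1,
\end{equation}
and we test the first $m$ hypotheses. The densities are taken with respect to a
common measure on an arbitrary sample space. Write $f_c=\pi_0f_0+(1-\pi_0)f_1$
for the mixture density and $\BF=f_1/f_0\in[0,\infty]$ for the Bayes factor. The
oracle local fdr of test $j$ is
\begin{equation*}
 u_j=\frac{\pi_0f_0(z_j)}{f_c(z_j)}=\frac{\pi_0}{\pi_0+(1-\pi_0)\BF(z_j)}\in[0,1].
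\end{equation*}
Its $p$-value $p_j=p(z_j)$ is uniform on $[0,1]$ under the null, as in
\citet{Wen2018}. Hence
\begin{equation}\label{mean}
 \E\big[u_j\lv\{p_j\le t\}\big]=\int_{\{p\le t\}}\pi_0f_0=\pi_0t,\qquad 0\le t\le1 .
\end{equation}
This is the familiar fact that the tail-area FDR is an average of local fdr's
\citep{EfronTib2002}. We denote the power of a single test by
$\beta(t)=\Pr(p_j\le t\mid\gamma_j=1)$, and the distribution function of $p_j$
by $G(t)=\pi_0t+(1-\pi_0)\beta(t)$.

\subsection{FDR estimates and rejection paths}

Let $R(t)=\sum_{j=1}^m\lv\{p_j\le t\}$. The Bayesian FDR of the rule $u_j\le s$
and the frequentist FDR estimate for the rule $p_j\le t$ are
\begin{equation*}
 \BFDR(s)=\frac{\sum_{j=1}^m u_j\lv\{u_j\le s\}}{\big[\sum_{j=1}^m\lv\{u_j\le s\}\big]\vee1},
 \qquad
 \FDR(t)=\frac{m\pi_0t}{R(t)\vee1}.
\end{equation*}

\begin{definition}[\citealp{Wen2018}]
The Bayesian and frequentist rejection paths are obtained by evaluating these
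quantities at the increasing order statistics:
\begin{equation*}
 B_i=\BFDR(u_{(i)}),\qquad F_i=\FDR(p_{(i)}),\qquad i=1,\dots,m.
\end{equation*}
\end{definition}

Both paths depend on $m$. Wen's theorem asserts that $B_i-F_i\to0$ almost surely
as $m\to\infty$, for all $i$. It does not specify whether $i$ is fixed or grows
with $m$, and we treat both cases.

\subsection{The existing argument}

The proof in \citet{Wen2018} evaluates the conditional expectation
$\E[u_j\lv\{u_j\le u_{(i)}\}\mid u_{(i)}]$ as $\pi_0p_{(i)}$ and then applies
the strong law of large numbers. Both steps treat the threshold as a constant.
However, conditioning on an order statistic changes the law of the sample. For
$i=1$ and no ties, symmetry shows that the conditional expectation is
$u_{(1)}/m$.

The usual way to handle a random threshold is to upgrade the strong law to a
uniform one of Glivenko--Cantelli type, as \citet{Storey2004} and \citet{GW2004}
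do for related FDR processes. Applied here, that route gives
$\max_i (i/m)|B_i-F_i|\to0$, which settles the ranks proportional to $m$.
Smaller ranks call for a further tool, such as the ratio limit theorems of
\citet{Wellner1978}.

\section{Results}

\subsection{Agreement of the two rejection paths}

Our first theorem gives the equivalence together with a bound for every finite
number of tests.

\begin{theorem}\label{thm1}
Suppose that
\begin{enumerate}
 \item the data follow model (\ref{model}), and the paths are computed from the
 true $\pi_0$, $f_0$ and $f_1$;
 \item the $p$-value is a non-increasing function of the Bayes factor.
\end{enumerate}
Then, for $1\le r\le m$ and $0<\varepsilon\le1$,
\begin{equation}\label{bound}
 \Pr\Big(\max_{r\le i\le m}|B_i-F_i|\ge\varepsilon\Big)\le 4m\,e^{-r\varepsilon^2/4}.
\end{equation}
Consequently, for any ranks $r_m\le m$ with $r_m/\log m\to\infty$,
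\begin{equation}\label{limit}
 \max_{r_m\le i\le m}|B_i-F_i|\xrightarrow{a.s.}0 .
\end{equation}
\end{theorem}

\begin{proof}
The argument is given in Appendix A.
\end{proof}

\noindent{\bf Remark 1.} Discrete $p$-values need no new argument. Suppose that
the $p$-value is strictly decreasing in the Bayes factor, and that
$\Pr(p_j\le t\mid\gamma_j=0)=t$ at each attainable $t$. Then the two rankings
coincide, and the rest of the proof uses (\ref{mean}) only at attainable $t$.

\medskip
\noindent{\bf Remark 2.} The independent tests need not be identically
distributed. If test $j$ has its own $\pi_{0,j}$, $f_{0,j}$ and $f_{1,j}$,
replace $p_j$ by $u_j$ and $\pi_0t$ by $\pi_{0,j}\Pr(u_j\le t\mid\gamma_j=0)$ in
the $j$-th term throughout Appendix A. The frequentist path becomes the one that
\citet[Proposition 1]{Wen2018} studies for non-exchangeable data, and
(\ref{bound}) and (\ref{limit}) hold for it unchanged.

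\medskip
\noindent{\bf Remark 3.} In (\ref{limit}), the estimate $F_i$ may be replaced by
the exact FDR of the rule $p_j\le t$, evaluated at $t=p_{(i)}$. By
\citet[Theorem 1]{Storey2003}, that FDR is $\pi_0t/G(t)\le 1$ multiplied by
$1-(1-G(t))^m$, whereas $F_i$ is the same ratio multiplied by $mG(t)/R(t)$.
Running Appendix A with $1$ in place of $u_j$ and $G(t)$ in place of $\pi_0t$
shows that $mG(p_{(i)})/R(p_{(i)})\to1$ almost surely, uniformly over
$i\ge r_m$. Since $R(p_{(i)})\ge r_m\to\infty$, both multipliers tend to $1$
uniformly.

\medskip
The proof of Theorem \ref{thm1} replaces all three stages described in
Section 2.3 (the strong law, its uniform version and its ratio version) by one
use of Markov's inequality. Its ingredients are classical. Conditioning on the
observation that defines a rule and then taking a union bound is the
``fingering'' or sample compression argument of learning theory
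\citep{Floyd1995,DGL1996}, and leaving out one test is standard in proofs of FDR
control \citep{BY2001}. Placing the random denominator in the exponent is the
usual method for self-normalized sums \citep{dlP2004}, and the inequality
$e^{x-x^2}\le1+x$ plays a similar role in \citet{CMS2007}. Our contribution is
the observation that these devices prove Wen's theorem directly.

\subsection{The leading ranks}

Theorem \ref{thm1} leaves out only the start of the path, for example its first
$(\log m)^2$ entries. What happens there is determined by the power of the test
at very small levels.

\begin{theorem}\label{thm2}
Under the assumptions of Theorem \ref{thm1}, the following are equivalent:
\begin{enumerate}
 \item[(a)] $\max_{1\le i\le m}|B_i-F_i|\to0$ almost surely;
 \item[(b)] $B_i-F_i\to0$ almost surely for every fixed $i$;
 \item[(c)] $\beta(t)\big/\big[t\log\log(1/t)\big]\to\infty$ as $t\downarrow0$.
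\end{enumerate}
\end{theorem}

\begin{proof}
The argument is given in Appendix B.
\end{proof}

\noindent{\bf Remark 4.} Statements (a) and (b) are the uniform and pointwise
readings of ``for all $i$''. Condition (c) therefore costs no generality: when
it fails, both readings are false.

\medskip
Two earlier results are close to Theorem \ref{thm2}. \citet{Chi2007} showed that
a bounded likelihood ratio creates a critical level, below which the number of
Benjamini--Hochberg rejections has a non-degenerate limit law. The same lack of
averaging drives the counterexample in Section 4.2. The iterated logarithm in
(c) reflects the known almost sure behavior of sample extremes
\citep{RS1972,Klass1985}; Appendix B proves the special case that we need.

\section{Illustrations}

\subsection{Normal alternatives}

The running example of \citet{Wen2018} has $f_0={\rm N}(0,1)$ and
$f_1={\rm N}(0,1+k)$ with $k>0$, and uses two-sided $p$-values. If
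$t=2\Phi(-x)$, then $\beta(t)=2\Phi(-x/\sqrt{1+k})$. Because
$\log\Phi(-x)\sim-x^2/2$ as $x\to\infty$,
\begin{equation*}
 \beta(t)=t^{1/(1+k)+o(1)}\qquad\mbox{as }t\downarrow0 .
\end{equation*}
Thus (c) holds, and the paths merge almost surely, uniformly over all $m$ ranks.

\subsection{A bounded Bayes factor}

Take $\pi_0=1/2$, and let $f_0(z)=1$, $f_1(z)=2(1-z)$ and $p(z)=z$ on $[0,1]$.
Both assumptions of Theorem \ref{thm1} hold. Here $u_j=1/(3-2p_j)$, so
$B_1\to1/3$ almost surely. On the other hand, $F_1=mp_{(1)}/2$ and
$G(t)=(3t-t^2)/2$, so for $x>0$
\begin{equation*}
 \Pr(F_1>x)=\big[1-G(2x/m)\big]^m\longrightarrow e^{-3x}.
\end{equation*}
Hence $B_1-F_1$ does not tend to zero, even in probability.

More generally, $\BF\le C$ implies $\beta(t)\le Ct$, which violates (c). This
includes one-sided $t$-tests and $F$-tests with fixed degrees of freedom against
a fixed alternative, whose likelihood ratios are bounded
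\citep[Section 3]{Chi2007}. Theorem \ref{thm1} still applies to these models.

\section{Conclusion and discussion}

The agreement of the oracle Bayesian and frequentist rejection paths follows
from identity (\ref{mean}) and the independence of the tests. Monotonicity
enters the proof of Theorem \ref{thm1} only to make the two procedures reject
the same sets. The resulting bound does not depend on $\pi_0$, $f_0$ or $f_1$.

The leading ranks behave differently, since there the paths agree only when both
tend to zero. This matters if the paths are compared as a model check, as
\citet{Wen2018} proposes: a discrepancy among the first few tests can occur
under a perfectly specified model. We have not tried to optimize the constants
in (\ref{bound}) or the factor $\log m$ in the condition on $r_m$, and we have
not treated Wen's separate extension to estimated models.

\appendix

\section{Proof of Theorem 1}

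\begin{proof}
By assumption 2, $u_j\le u_k$ implies $p_j\le p_k$. The converse can fail only
if $j\ne k$, $p_j=p_k$ and $u_j>0$. This has probability zero by independence,
since (\ref{mean}) gives $\E[u_j\lv\{p_j=t\}]=0$ for every $t$. So the two
rankings coincide almost surely, and
\begin{equation*}
 B_i-F_i=D(p_{(i)}),\qquad\mbox{where }
 D(t)=\frac1{R(t)}\sum_{j=1}^m\big[u_j\lv\{p_j\le t\}-\pi_0t\big].
\end{equation*}

Let $\lambda=\pm\varepsilon/2$ and
\begin{equation*}
 Y_j(t)=\exp\big[(\lambda u_j-\lambda^2)\lv\{p_j\le t\}-\lambda\pi_0t\big]
 \le e^{|\lambda|}<2 .
\end{equation*}
Apply the inequality\footnote{On $[-1/2,1/2]$, the function $\log(1+x)-x+x^2$
vanishes at $0$, and its derivative $x(1+2x)/(1+x)$ is non-positive to the left
of $0$ and positive to the right.} $e^{x-x^2}\le1+x$, valid for $|x|\le1/2$, to
$x=\lambda u_j\lv\{p_j\le t\}$. As $u_j^2\le1$, identity (\ref{mean}) gives, for
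each fixed $t$,
\begin{equation*}
 \E\,Y_j(t)\le(1+\lambda\pi_0t)\,e^{-\lambda\pi_0t}\le1 .
\end{equation*}

Now take $t=p_k$ and condition on $z_k$. The factors $Y_j(p_k)$ with $j\ne k$
are then independent with means at most $1$, and $Y_k(p_k)<2$. Therefore
\begin{equation}\label{key}
 \E\exp\Big[R(p_k)\big(\lambda D(p_k)-\lambda^2\big)\Big]
 =\E\prod_{j=1}^mY_j(p_k)\le2 .
\end{equation}

Suppose that $|D(p_{(i)})|\ge\varepsilon$ for some $i\ge r$. Then $p_{(i)}=p_k$
for some $k$ with $R(p_k)\ge r$, and for one sign of $\lambda$ the exponential
in (\ref{key}) is at least $e^{r\varepsilon^2/4}$. Markov's inequality, summed
over the $2m$ choices of $k$ and sign, gives (\ref{bound}).

If $r=r_m$ and $r_m/\log m\to\infty$, the bound is summable in $m$ for every
$\varepsilon$, and (\ref{limit}) follows from the Borel--Cantelli lemma.
\end{proof}

\section{Proof of Theorem 2}

\begin{proof}
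Clearly (a) implies (b). Note that condition (c) is unchanged if $\beta$ is
replaced by $G$.

\paragraph{(c) implies (a).}
Let $r_m=\lfloor\sqrt{m/2}\rfloor$. By Theorem \ref{thm1}, it suffices to show
that both paths tend to zero uniformly over $i\le r_m$.

Fix $\varepsilon\in(0,1)$ and put $n=2^\ell$. By (c), for all large $\ell$ and
all $1\le i\le\sqrt n$ we have $nG(\varepsilon i/n)\ge4i\log\ell$. The binomial
count $X=\#\{j\le n:p_j\le\varepsilon i/n\}$ thus satisfies
\begin{equation*}
 \Pr(X<i)\le2^i\,\E\,2^{-X}\le2^ie^{-nG(\varepsilon i/n)/2}\le(2/\ell^2)^i .
\end{equation*}
This is summable over $i\ge1$ and $\ell\ge2$. Hence, almost surely, $X\ge i$ for
all large $\ell$ and all $i\le\sqrt n$. For $n\le m<2n$ and $i\le r_m$, it
follows that $p_{(i)}\le\varepsilon i/n$, and so
$F_i\le mp_{(i)}/i\le2\varepsilon$. Thus $\max_{i\le r_m}F_i\to0$ almost surely.
Since $B_i$ is non-decreasing in $i$, Theorem \ref{thm1} also gives
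\begin{equation*}
 \max_{i\le r_m}B_i=B_{r_m}=F_{r_m}+o(1)\xrightarrow{a.s.}0 .
\end{equation*}

\paragraph{(b) implies (c).}
Where $u_j=0$, the Bayes factor is infinite, so assumption 2 and uniformity
under the null force $p_j=0$. If this has positive probability, then $G(0)>0$
and (c) holds. We may therefore assume that $u_j>0$ almost surely. By
(\ref{mean}), the law of $p_j$ then has no atoms, so there are no ties.

Write $q_m=\min(p_1,\dots,p_m)$. As $B_1=\min(u_1,\dots,u_m)$ tends almost
surely to the constant $b={\rm ess\,inf}\,u_1$, statement (b) gives
$F_1=m\pi_0q_m\to b$. But $G(t)\ge\pi_0t$, so
$\Pr(m\pi_0q_m\le b/2)\ge1-e^{-b/2}$ for large $m$. Hence $b=0$, that is,
\begin{equation}\label{min}
 mq_m\xrightarrow{a.s.}0 .
\end{equation}

Fix $\varepsilon\in(0,1)$, let $t_\ell=\varepsilon2^{-\ell}$, and consider the
events
\begin{equation*}
 A_\ell=\{q_{2^\ell}>t_\ell\},\qquad
 C_\ell=\Big\{\min_{2^\ell<j\le2^k}p_j\le t_k\mbox{ for all }k>\ell\Big\}.
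\end{equation*}
The events $A_\ell$ and $C_\ell$ are independent. The intersections
$A_\ell\cap C_\ell$ are pairwise disjoint, because $C_\ell$ excludes $A_k$ for
every $k>\ell$. Hence $\sum_\ell\Pr(A_\ell)\Pr(C_\ell)\le1$. Shifting the indices
by $2^\ell$ and using $2^k-2^\ell\ge2^{k-1}$, we obtain from (\ref{min}) that
\begin{equation*}
 \Pr(C_\ell)\ge\Pr\big(q_{2^{k-1}}\le t_k\mbox{ for all }k>\ell\big)\longrightarrow1 .
\end{equation*}
Therefore $\sum_\ell\Pr(A_\ell)<\infty$.

Put $c_\ell=2^\ell G(t_\ell)$. Once $G(t_\ell)\le1/2$, we have
$\Pr(A_\ell)=[1-G(t_\ell)]^{2^\ell}\ge e^{-2c_\ell}$, so
$\sum_\ell e^{-2c_\ell}<\infty$. By (\ref{mean}) and assumption 2, the ratio
$\pi_0t/G(t)=\E[u_1\mid p_1\le t]$ is non-decreasing in $t$, so $c_\ell$ is
non-decreasing in $\ell$. It follows that $\ell e^{-2c_\ell}$ is bounded, that
is, $c_\ell\ge\frac12\log\ell-O(1)$.

Finally, for $t_{\ell+1}<t\le t_\ell$ we have $G(t)/t\ge c_\ell/\varepsilon$ and
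$\log\log(1/t)=\log\ell+O(1)$. Consequently,
\begin{equation*}
 \liminf_{t\downarrow0}\frac{G(t)}{t\log\log(1/t)}\ge\frac1{2\varepsilon}.
\end{equation*}
Letting $\varepsilon\downarrow0$ proves (c).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Benjamini and Hochberg(1995)]{BH1995}
Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a
practical and powerful approach to multiple testing. {\em J. R. Stat. Soc. B}
57, 289--300.

\bibitem[Benjamini and Yekutieli(2001)]{BY2001}
Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate
in multiple testing under dependency. {\em Ann. Statist.} 29, 1165--1188.

\bibitem[Cesa-Bianchi et~al.(2007)]{CMS2007}
Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order
bounds for prediction with expert advice. {\em Machine Learning} 66, 321--352.

\bibitem[Chi(2007)]{Chi2007}
Chi, Z. (2007). On the performance of FDR control: constraints and a partial
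solution. {\em Ann. Statist.} 35, 1409--1431.

\bibitem[de~la Pe\~na et~al.(2004)]{dlP2004}
de la Pe\~na, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized
processes: exponential inequalities, moment bounds and iterated logarithm laws.
{\em Ann. Probab.} 32, 1902--1933.

\bibitem[Devroye et~al.(1996)]{DGL1996}
Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). {\em A Probabilistic Theory of
Pattern Recognition}. Springer, New York.

\bibitem[Efron(2008)]{Efron2008}
Efron, B. (2008). Microarrays, empirical Bayes and the two-groups model.
{\em Statist. Sci.} 23, 1--22.

\bibitem[Efron and Tibshirani(2002)]{EfronTib2002}
Efron, B. and Tibshirani, R. (2002). Empirical Bayes methods and false discovery
rates for microarrays. {\em Genet. Epidemiol.} 23, 70--86.

\bibitem[Efron et~al.(2001)]{Efron2001}
Efron, B., Tibshirani, R., Storey, J. D. and Tusher, V. (2001). Empirical Bayes
analysis of a microarray experiment. {\em J. Amer. Statist. Assoc.} 96,
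1151--1160.

\bibitem[Floyd and Warmuth(1995)]{Floyd1995}
Floyd, S. and Warmuth, M. (1995). Sample compression, learnability, and the
Vapnik--Chervonenkis dimension. {\em Machine Learning} 21, 269--304.

\bibitem[Genovese and Wasserman(2004)]{GW2004}
Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false
discovery control. {\em Ann. Statist.} 32, 1035--1061.

\bibitem[Klass(1985)]{Klass1985}
Klass, M. J. (1985). The Robbins--Siegmund series criterion for partial maxima.
{\em Ann. Probab.} 13, 1369--1370.

\bibitem[Newton et~al.(2004)]{Newton2004}
Newton, M. A., Noueiry, A., Sarkar, D. and Ahlquist, P. (2004). Detecting
differential gene expression with a semiparametric hierarchical mixture method.
{\em Biostatistics} 5, 155--176.

\bibitem[Robbins and Siegmund(1972)]{RS1972}
Robbins, H. and Siegmund, D. (1972). On the law of the iterated logarithm for
maxima and minima. {\em Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 3,
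51--70.

\bibitem[Storey(2002)]{Storey2002}
Storey, J. D. (2002). A direct approach to false discovery rates.
{\em J. R. Stat. Soc. B} 64, 479--498.

\bibitem[Storey(2003)]{Storey2003}
Storey, J. D. (2003). The positive false discovery rate: a Bayesian
interpretation and the $q$-value. {\em Ann. Statist.} 31, 2013--2035.

\bibitem[Storey et~al.(2004)]{Storey2004}
Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control,
conservative point estimation and simultaneous conservative consistency of false
discovery rates: a unified approach. {\em J. R. Stat. Soc. B} 66, 187--205.

\bibitem[Sun and Cai(2007)]{SunCai2007}
Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for
false discovery rate control. {\em J. Amer. Statist. Assoc.} 102, 901--912.

\bibitem[Wellner(1978)]{Wellner1978}
Wellner, J. A. (1978). Limit theorems for the ratio of the empirical
distribution function to the true distribution function.
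{\em Z. Wahrsch. Verw. Gebiete} 45, 73--88.

\bibitem[Wen(2018)]{Wen2018}
Wen, X. (2018). A unified view of false discovery rate control: reconciliation
of Bayesian and frequentist approaches. arXiv:1803.05284.

\end{thebibliography}

\end{document}
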